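\documentclass{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Co}{\mathcal{C}^{\mathrm{o}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\diam}{diam}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{alem}{Lemma}
\renewcommand{\thealem}{A\arabic{alem}}

\theoremstyle{definition}
\newtheorem{con}[thm]{Condition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\begin{document}

\begin{frontmatter}

\title{Minimal controllability time under a state constraint\\ for generic Lipschitz drifts in arbitrary codimension}
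\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the minimal time needed to steer $\dot y=F(y)+Bu$ between two interior points of a bounded convex set without leaving the set. The range of $B$ may have any codimension, and the difference of the two points is assumed not to lie in it. We prove that this time equals the minimal time of a lower-dimensional inclusion, and is given by a duality formula, for all Lipschitz drifts outside countably many Lipschitz hypersurfaces. Hence the equality holds almost surely when the drift is a random series whose terms span a dense subspace and whose coefficients are independent and have densities. For such drifts this proves the probabilistic form of a conjecture of Bezborodov, Di Persio and Muradore. Almost surely, if the time is finite, imposing $|u|\le M$ increases it by $O(M^{-1/2})$. The codimension of the exceptional set and the exponent $1/2$ are both optimal. The duality formula also holds generically for a class of non-convex sets that includes annuli.
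\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper is about the least time $T_\cC$ in which the system $\dot y=F(y)+Bu$ can be steered between two given points when the control is unrestricted and the state must stay in a bounded set $\cC$. Motion along the range of $B$ can be made arbitrarily fast. One therefore expects $T_\cC$ to equal the minimal time $\overline T_\cC$ of a differential inclusion in the orthogonal complement $H$ of that range.

Loh\'eac, Tr\'elat and Zuazua \cite{LTZ18} showed for linear systems that a state constraint alone can force a positive minimal time. Bezborodov, Di Persio and Muradore \cite{BDM} considered Lipschitz drifts and bounded convex sets with $C^1$ boundary. Their main theorem states that $T_\cC=\overline T_\cC$ if $\dim H=1$, and computes this time as the integral of the reciprocal of the maximal speed. They showed that the conclusion can fail if $\dim H=2$, or if $\cC$ is an annulus. For $\dim H\ge2$ they conjectured \cite[Section 5]{BDM} that $T_\cC=\overline T_\cC$ in most cases. They proposed two alternative formulations: equality on a dense open set of parameters, or equality with probability one for random parameters.

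The inequality $\overline T_\cC<T_\cC$ is an instance of an infimum gap. The known criteria excluding gaps are mainly of two kinds. Some require normality of minimizers; see \cite{PV14} for relaxation, \cite{FM} for impulsive problems with state constraints, and \cite{MPR} for higher-order conditions. Others require an inward pointing velocity at the boundary \cite{FR00,AKR1}, or local controllability at the target \cite{CCT}. Inward pointing can fail here for an open set of drifts: if $\cC$ is a ball, the control has no effect on the normal velocity at the boundary points where the normal lies in $H$. Augier, Korda and Rios-Zertuche constructed gaps for smooth controllable systems in a ball \cite{AKR2}, and list the genericity and stability of gaps as open questions \cite[Section 6]{AKR1}.

We prove the probabilistic form of the conjecture of \cite{BDM} for every $\dim H$ and every bounded convex set with non-empty interior. The random drift is an arbitrary Lipschitz field plus a random series as in Condition \ref{con random}, which may be smooth and arbitrarily small. The underlying statement is deterministic. For fixed interior endpoints with distinct projections on $H$, the formula
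\begin{equation}\label{intro formula}
T_\cC=\sup\big\{\phi(y^1)-\phi(y^0):\ \phi\in C^1,\ B^\top\nabla\phi=0\text{ and }\langle\nabla\phi,F\rangle\le1\text{ on }\overline{\cC}\big\}
\end{equation}
and the equality $T_\cC=\overline T_\cC$ hold for all Lipschitz drifts outside countably many Lipschitz hypersurfaces (Theorem \ref{thm main}). When $\dim H=1$ there are no exceptions, and we recover the theorem of \cite{BDM}. Formula \eqref{intro formula} remains generically true for the non-convex sets satisfying Condition \ref{con C}. For convex sets we also find the optimal almost sure rate of approximation by bounded controls, and we describe the exceptional endpoints (Theorem \ref{thm endpoints}). The dense open form of the conjecture is obtained only up to an arbitrarily small prescribed error in time.

Several ingredients are classical. The representation of a relaxed value by smooth subsolutions is the duality of Vinter \cite{V93}. The chattering construction comes from the Filippov--Wa\.zewski theorem, see \cite{AC84}. Regularity of functions that are monotone along an open cone is studied in \cite{BBL}. We prove the versions that we need. The new step is Proposition \ref{prop cone}, which produces such a cone in the space of drifts. We push nearly optimal paths into the interior of $\cC$ by an amount growing exponentially in time, so that the push dominates the error caused by a merely Lipschitz drift. The perturbation must be autonomous and common to all these paths. This is possible because a nearly optimal function $\phi$ in \eqref{intro formula} measures the elapsed time along all of them.

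Section \ref{sec problem} contains the setting, and Section \ref{sec reduction} the results and their proofs. Section \ref{sec examples} gives examples showing sharpness, and Section \ref{sec conclusions} lists what is left open. Four technical lemmas are proved in the Appendix.

\section{Problem formulation}\label{sec problem}

Let $B$ be an $n\times m$ matrix of rank $m$, $1\le m<n$, and let $\cC\subset\R^n$ be a bounded set with interior $\Co$ and closure $K$. The system is
\begin{equation}\label{model}
\dot y(t)=F(y(t))+Bu(t),\qquad y(t)\in\cC .
\end{equation}
Put $W=\operatorname{ran}B$, $H=W^\perp$ and $d=\dim H$. Let $P$ be the orthogonal projection on $H$, and let $\cB(x,r)$ denote a closed ball. We write $X=C(K,\R^n)$, with the supremum norm $\|\cdot\|$. The drift $F$ belongs to the subspace $\Lip\subset X$ of Lipschitz fields. Its Lipschitz constant is $L_F$, and its Lipschitz norm is $\|F\|+L_F$.

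A \emph{trajectory} is a solution of \eqref{model} with $u\in L^\infty$. Equivalently, it is a Lipschitz path in $\cC$ with $P\dot y=PF(y)$ almost everywhere. Its control is bounded by a constant multiple of $|\dot y|+\|F\|$.

Fix $y^0,y^1\in\Co$ and set $h_i=Py^i$. Let $T_\cC(F)\in[0,\infty]$ be the infimum of the durations of trajectories from $y^0$ to $y^1$, and let $T^M_\cC(F)$ be the same infimum under the restriction $|u|\le M$. As in \cite{BDM}, $\overline T_\cC(F)$ is the infimum of the durations of absolutely continuous solutions of
\begin{equation}\label{inclusion}
\dot z(t)\in PF\big((z(t)+W)\cap\cC\big)
\end{equation}
going from $h_0$ to $h_1$. We call $\phi\in C^1(\R^n)$ a \emph{test function} for $F\in X$ if $\nabla\phi\in H$ and $\langle\nabla\phi,F\rangle\le1$ on $K$, and we define
\[
T_*(F)=\sup\{\phi(y^1)-\phi(y^0):\ \phi\text{ is a test function for }F\}\in[0,\infty].
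\]

Whenever the endpoints are fixed, we assume the following.

\begin{con}\label{con C}
The set $\Co$ is connected and $h_0\ne h_1$. There are $s_0>0$ and a $C^1$ map $\beta:\R^n\to\R^n$ such that $P\beta(y)$ depends only on $Py$, $\beta(y^0)=\beta(y^1)=0$, and
\begin{equation}\label{inward}
\cB\big(y+s\beta(y),s\big)\subset\Co\qquad\text{for }y\in K,\ 0<s\le s_0 .
\end{equation}
\end{con}

This condition does not involve the drift. By Lemma \ref{lem geometry}, \emph{it holds for every bounded convex set} as soon as $h_0\neq h_1$. The same lemma gives a criterion for non-convex domains with $C^1$ boundary.

\begin{con}[random drift]\label{con random}
The drift is $F=G_0+\sum_{k\ge1}\xi_kG_k$. The fields $G_k\in\Lip$ are deterministic, and the span of $G_1,G_2,\dots$ is dense in $X$. The real random variables $\xi_k$ are independent and have densities. Almost surely the series converges in $X$ to a Lipschitz field.
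\end{con}

For instance, $G_1,G_2,\dots$ may be the monomial vector fields, and the $\xi_k$ may be Gaussian or uniform with $\sum_k\mathbb E|\xi_k|(\|G_k\|+L_{G_k})<\infty$.

\begin{defi}\label{def thin}
A subset of a Banach space $Z$ is \emph{thin} if it is a countable union of sets $A$ with the following property: there is a non-empty open set $\cG\subset Z$, depending on $A$, such that $x'-x\notin s\cG$ for all $x,x'\in A$ and $s>0$.
\end{defi}

Thin sets are exactly the sets covered by countably many Lipschitz hypersurfaces. Indeed, suppose that $\cG$ contains a ball of radius $r$ around $e\ne0$, and write $Z=Z'\oplus\R e$ with $Z'$ closed. Every difference $z+te$ of points of $A$ satisfies $|t|\le\|z\|/r$, so $A$ lies on the graph of a Lipschitz function on $Z'$. The converse is clear.

\begin{defi}
A field $F$ \emph{spans at} $p\in\Co$ if $H$ is the linear span of the vectors $PF(a)$, where $a$ runs over the connected component of $\Co\cap(p+W)$ containing $p$.
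\end{defi}

\section{Generic reduction to a lower dimension problem}\label{sec reduction}

We first show that $T_*$ is a lower bound. This does not use Condition \ref{con C}.

\begin{lem}\label{lem lower}
The function $T_*$ is lower semicontinuous on $X$, and $T_*\le T_\cC$. If $\cC$ is convex, then $T_*\le\overline T_\cC\le T_\cC$.
\end{lem}

\noindent\textbf{Proof}. If $\phi$ is a test function for $F$, then $\phi/(1+\|\nabla\phi\|\,\|F'-F\|)$ is a test function for $F'$. This gives lower semicontinuity. Along a trajectory, $\frac d{dt}\phi(y)=\langle\nabla\phi,F\rangle\le1$, so $T_*\le T_\cC$. Projecting trajectories on $H$ gives $\overline T_\cC\le T_\cC$.

Let $\cC$ be convex. If $y,y'\in\Co$ and $Py=Py'$, then $\phi(y+\xi)=\phi(y'+\xi)$ for small $\xi$, so $\phi$ and $\nabla\phi$ take the same values at $y$ and $y'$. Contracting towards an interior point and passing to the limit extends this to $y,y'\in K$. Thus $\phi=\varphi\circ P$ and $\nabla\phi=\Phi\circ P$ on $K$, with $\Phi$ continuous on $PK$. Integrating along a segment in $K$, we get
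\[
\varphi(z')-\varphi(z)=\int_0^1\langle\Phi(z+t(z'-z)),z'-z\rangle\,dt,\qquad z,z'\in PK .
\]
Hence $\frac d{dt}\varphi(z)=\langle\Phi(z),\dot z\rangle\le1$ along solutions of \eqref{inclusion}, and $T_*\le\overline T_\cC$. \qed

\medskip
The next lemma is a form of the duality in \cite{V93}, adapted to unbounded controls.

\begin{lem}\label{lem dual}
Let $F\in\Lip$, $T_*(F)<\infty$ and $\delta>0$. There is a Lipschitz path $y:[0,T]\to\Co$ from $y^0$ to $y^1$ such that
\[
T\le T_*(F)+\delta,\qquad\int_0^T|P(\dot y-F(y))|\,dt\le\delta .
\]
\end{lem}

\noindent\textbf{Proof}. Put $N=(T_*(F)+\delta)/\delta$. For $x\in\Co$ let $\psi(x)$ be the infimum of $T+N\int_0^T|P(\dot y-F(y))|\,dt$ over all Lipschitz paths in $\Co$ from $y^0$ to $x$. It is finite because $\Co$ is connected, and $\psi(y^0)=0$. It suffices to prove $\psi(y^1)\le T_*(F)$.

Appending a segment $[x,x+v]\subset\Co$, traversed in time $t>0$, gives
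\[
\psi(x+v)-\psi(x)\le t+N|P(v-tF(x))|+NL_F\,t|v| .
\]
Letting $t\to0$ we get $\psi(x+v)-\psi(x)\le N|Pv|$. So $\psi$ is locally Lipschitz, and $\nabla\psi\in H$ and $|\nabla\psi|\le N$ almost everywhere. The choice $v=tF(x)$ gives $\langle\nabla\psi,F\rangle\le1$ almost everywhere.

For small $r$, let $\psi_r$ be the convolution of $\psi$ with a smooth probability density supported in $\cB(0,r/2)$. By \eqref{inward}, the function $\phi_r(y)=\psi_r(y+r\beta(y))$ is defined and $C^1$ near $K$; we extend it to $\R^n$ with a cutoff. Since $\nabla\psi_r\in H$ and $P\beta$ is constant along $W$, we have $\nabla\phi_r\in H$ on $K$. Up to an error $O(r)$, the vector $\nabla\phi_r(y)$ is an average of values of $\nabla\psi$ at points within distance $O(r)$ of $y$. Therefore $\langle\nabla\phi_r,F\rangle\le1+cr$ on $K$, with $c$ independent of $r$, and $\phi_r/(1+cr)$ is a test function. Letting $r\to0$ gives $\psi(y^1)\le T_*(F)$. \qed

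\medskip
We now turn these approximate paths into exact trajectories of a perturbed system.

\begin{prop}\label{prop cone}
Suppose that $F_0\in\Lip$ spans at $y^1$, $T_*(F_0)<\infty$, and $L>L_{F_0}$. There are $\eps,\Lambda>0$ and an open ball $\cG\subset X$ with the following property. Put
\begin{equation}\label{def U}
\cU=\{F\in\Lip:\ L_F<L,\ \|F-F_0\|<\eps,\ T_*(F)<T_*(F_0)+\eps\}.
\end{equation}
If $F\in\cU$, $G\in\cG$, $0<s<\eps$, and $F'=F+sG$ satisfies $L_{F'}\le L$, then
\begin{equation}\label{cone}
T_\cC(F')\le T_*(F)+\Lambda s .
\end{equation}
If $\cC$ is convex, then also $T^M_\cC(F')\le T_*(F)+\Lambda s$ for $M=\Lambda s^{-2}$.
\end{prop}

\noindent\textbf{Proof}. \emph{Step 1: choice of the directions.} Let $v\in H$ and $\rho\in(0,1]$ be given by Lemma \ref{lem landing} for $F_0$ and the point $y^1$. Take a smooth $\chi:H\to[0,1]$ with $\chi(h_0)=0$ and $\chi(h_1)=1$, and set
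\[
\beta_1(y)=(1+|v|)\beta(y)-\chi(Py)v .
\]
Then $\beta_1$ satisfies \eqref{inward} with $s_0/(1+|v|)$ in place of $s_0$. Moreover $\beta_1(y^0)=0$ and $\beta_1(y^1)=-v$. Fix $\kappa$ with
\begin{equation}\label{kappa}
\kappa\ge2L,\qquad 3L\|\beta_1\|/\kappa\le\rho/24 .
\end{equation}
Next fix a test function $\phi$ for $F_0$ with $\phi(y^0)=0$ and $\phi(y^1)\ge T_*(F_0)-\frac1{2\kappa}$. Put $\gamma=e^{\kappa\phi}\beta_1$, and let $J(y)$ be the derivative of $P\gamma$ at $y$. Since $\nabla\phi\in H$ on $K$ and $P\beta_1$ is constant along $W$,
\begin{equation}\label{J}
J=PJ=JP\quad\text{on }K .
\end{equation}
Let $\cG$ be the open ball of radius $\eps$ around the continuous field $y\mapsto J(y)F_0(y)$.

Below, $c$ denotes constants that depend on the objects chosen so far, but not on $\eps\in(0,1)$, $s$, $F$ or $G$. We will decrease $\eps$ finitely many times, depending only on these objects.

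\emph{Step 2: $\phi$ measures the elapsed time.} Let $y:[0,T]\to\Co$ be the path given by Lemma \ref{lem dual} for $F$ and $\delta=\eps s$. Write $g=P(\dot y-F(y))$. Then $\int_0^T|g|\le\eps s$ and $T\le T_*(F)+\eps s\le T_*(F_0)+2\eps$. Also,
\[
\tfrac d{dt}\phi(y)=\langle\nabla\phi(y),F(y)+g\rangle\le1+c(\eps+|g|).
\]
Integrating over $[0,t]$ and over $[t,T]$ gives $t-\frac1{2\kappa}-c\eps\le\phi(y(t))\le t+c\eps$. For small $\eps$ we thus have $|\phi(y(t))-t|\le1/\kappa$, and so
\begin{equation}\label{clock}
\tfrac13e^{\kappa t}\le e^{\kappa\phi(y(t))}\le3e^{\kappa t},\qquad0\le t\le T .
\end{equation}

\emph{Step 3: pushing the path inside.} Let $x=y+s\gamma(y)$ and $r=se^{\kappa\phi(y^1)}$. Then
\begin{equation}\label{ends}
x(0)=y^0,\qquad x(T)=y^1-rv,\qquad\tfrac13se^{\kappa T}\le r\le cs .
\end{equation}
For small $\eps$, property \eqref{inward} of $\beta_1$ and \eqref{clock} give $\cB(x(t),se^{\kappa t}/3)\subset\Co$. By \eqref{J}, $P\dot x=(I+sJ(y))(PF(y)+g)$. Hence
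\[
P(\dot x-F'(x))=(I+sJ(y))g+sP\big(J(y)F(y)-G(y)\big)+P\big(F'(y)-F'(x)\big).
\]
The first two terms have $L^1$ norm at most $c\eps s$. By \eqref{clock}, the third is bounded by $3L\|\beta_1\|se^{\kappa t}$. In view of \eqref{kappa},
\begin{equation}\label{defect}
\Big|\int_0^tP(\dot x-F'(x))\,dt'\Big|\le c\eps s+\frac\rho{24}\,se^{\kappa t},\qquad\cB\big(x(t),\tfrac16se^{\kappa t}\big)\subset\Co .
\end{equation}

\emph{Step 4: bounding the speed.} This step is performed only when $\cC$ is convex. Since $0<|h_1-h_0|\le\|F\|T+\eps s$, we have $T\ge\eps s$ for small $\eps$. Divide $[0,T]$ into equal intervals of length $\tau\in[\eps s/2,\eps s]$. As $|P\dot x|\le c(1+|g|)$, the image of each interval under $Px$ has diameter at most $c\eps s$. Replace $x$ by the path given by Lemma \ref{lem chatter} for $F'$.

The new path has the same endpoints, and its speed is at most $c(\eps s)^{-2}$. It satisfies the inequality in \eqref{defect} with a larger $c$. By convexity, the ball of radius $se^{\kappa(t-\tau)}/3$ around its value at time $t$ lies in $\Co$. So the inclusion in \eqref{defect} also persists, provided that $e^{\kappa\eps}\le2$.

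\emph{Step 5: reaching the target.} Take $\eps$ so small that $c\eps\le\rho/24$ in \eqref{defect}. Lemma \ref{lem correction} applies to $F'$ and $x$ with $\eta=\rho s/12$. It gives a trajectory $\hat y$ of $F'$ that starts at $y^0$ and satisfies $\hat y-x\in H$ and
\[
|\hat y(T)-(y^1-rv)|\le\tfrac16\rho se^{\kappa T}\le\rho r,
\]
where we used \eqref{ends}. For small $\eps$ we also have $r\le\rho$, $\hat y(T)\in\cB(y^1,\rho)$ and $\|F'-F_0\|\le\rho$. By Lemma \ref{lem landing}, $\hat y$ can be continued to $y^1$ in additional time at most $cs$, with a control bounded by $c/s$. The total time is at most $T_*(F)+cs$.

In the convex case $|\dot{\hat y}|\le\|F'\|+|\dot x|\le c(\eps s)^{-2}$ on $[0,T]$. Since $\eps$ is now fixed, both assertions hold with a large enough $\Lambda$. \qed

\medskip
An inequality of the type \eqref{cone} confines the gap to a thin set.

\begin{lem}\label{lem cover}
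Let $Z$ be a separable Banach space, $E\subset Z$, and $S,T:E\to[0,\infty]$. Let $\cG\subset Z$ be non-empty and open, and let $\eps,\Lambda>0$. Suppose that $T(x')\le S(x)+\Lambda s$ whenever $x,x'\in E$, $0<s<\eps$ and $x'-x\in s\cG$. Then $\{x\in E:T(x)>S(x)\}$ is thin.
\end{lem}

\noindent\textbf{Proof}. Shrinking $\cG$, we may assume that its elements have norm at least $a>0$. The set in question is the union of the sets $A=\{S\le q,\ T>q'\}$ over rational $q<q'$. If $x,x'\in A$ and $x'-x\in s\cG$ with $s>0$, then $s\ge s_1:=\min\{\eps,(q'-q)/\Lambda\}$, and so $\|x'-x\|\ge as_1$. Split $A$ into countably many parts of diameter less than $as_1$. Each part has the property in Definition \ref{def thin}. \qed

\medskip
The main result concerns the equality
\begin{equation}\label{formula}
T_\cC(F)=T_*(F).
\end{equation}
For convex $\cC$ it implies $T_\cC(F)=\overline T_\cC(F)$, by Lemma \ref{lem lower}.

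\begin{thm}\label{thm main}
Let $\dim H\ge1$ be arbitrary and let Condition \ref{con C} hold. In particular, $\cC$ may be any bounded convex set, with $y^0,y^1\in\Co$ and $h_0\ne h_1$.
\begin{itemize}
\item[$(i)$] The drifts $F\in\Lip$ for which \eqref{formula} fails form a thin subset of $X$.
\item[$(ii)$] Under Condition \ref{con random}, \eqref{formula} holds almost surely. If in addition $\cC$ is convex, then almost surely either $T_\cC(F)=\infty$ or
\[
T^M_\cC(F)=T_\cC(F)+O(M^{-1/2})\qquad\text{as }M\to\infty,
\]
with a constant depending on $F$.
\item[$(iii)$] Let $Y\subset\Lip$ be a Banach space that is dense in $X$ and whose norm dominates a multiple of the Lipschitz norm. For every $\eta>0$, the inequality $T_\cC\le T_*+\eta$ holds on a dense open subset of $Y$. Hence \eqref{formula} holds on a residual subset of $Y$.
\item[$(iv)$] If $F\in\Lip$ spans at $y^1$ and $T_*$ is continuous at $F$ as a function on $(\Lip,\|\cdot\|)$, then \eqref{formula} holds for this $F$.
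\end{itemize}
\end{thm}

In $(iii)$ one may take $Y=\Lip$, or the restrictions to $K$ of $C^r$ fields, $1\le r<\infty$.

\medskip
\noindent\textbf{Proof}. $(i)$ Choose distinct points $a_1,\dots,a_d$ in a small ball of $y^1+W$ around $y^1$, and put
\[
\Delta(F)=\det\big(PF(a_1),\dots,PF(a_d)\big).
\]
If $\Delta(F)\ne0$, then $F$ spans at $y^1$. The singular $d\times d$ matrices form a finite union of submanifolds of positive codimension, and hence a thin set. The set $\{\Delta=0\}$ is its preimage under a continuous linear surjection, so it is thin as well.

If $T_*(F)=\infty$, then \eqref{formula} holds by Lemma \ref{lem lower}. It remains to consider
\[
\mathcal E=\{F\in\Lip:\ \Delta(F)\ne0,\ T_*(F)<\infty\}.
\]
For an integer $L$, the set $\{(F,T_*(F)):F\in\mathcal E,\ L_F<L\}\subset X\times\R$ is a separable metric space. For each of its points $(F_0,T_*(F_0))$, the conditions in \eqref{def U} define an open neighbourhood. By the Lindel\"of property, $\mathcal E$ is therefore covered by countably many of the sets $\cU$ of Proposition \ref{prop cone}. In each of them $\{T_\cC>T_*\}$ is thin, by \eqref{cone} and Lemma \ref{lem cover}.

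$(ii)$ Let $V$ be the span of $G_1,G_2,\dots$, and let $G\in V\setminus\{0\}$. A Borel set in $X$ that meets every line parallel to $G$ in a Lebesgue null set has probability zero. To see this, write $G$ as a combination of $G_1,\dots,G_N$, condition on $(\xi_k)_{k>N}$, and apply Fubini's theorem in $\R^N$.

Let $A$ and $\cG$ be as in Definition \ref{def thin}. Since $\cG$ is open, the closure of $A$ has the same property. It therefore meets every line parallel to a non-zero $G\in\cG\cap V$ at most once. So thin sets have probability zero, and the first assertion follows from $(i)$.

Now let $\cC$ be convex. Fix one of the countably many sets $\cU$ above, with its $\cG$, $\eps$, $\Lambda$, and a non-zero $G\in\cG\cap V$. Let $\cU'$ consist of those $F\in\cU$ for which there is an integer $N$ such that
\begin{equation}\label{calm}
F-G/j\in\cU,\qquad T_*(F-G/j)\le T_*(F)+N/j\qquad\text{for all integers }j\ge N .
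\end{equation}
Both sets are Borel, because $L_F$ and $T_*(F)$ are lower semicontinuous in $F\in X$.

Consider a line $F_\lambda=F+\lambda G$ and the set $E=\{\lambda:F_\lambda\in\cU\}$. By \eqref{cone} and $T_*\le T_\cC$, every point of $E$ has a right neighbourhood contained in $E$. Hence $E$ differs from its interior by a countable set. By the same inequalities, $T_*(F_\lambda)-\Lambda\lambda$ is non-increasing on each component of the interior, and so differentiable almost everywhere there. At a point of differentiability $F_\lambda\in\cU'$. It follows that $\cU\setminus\cU'$ has probability zero.

For $F\in\cU'$ and large $j$, apply Proposition \ref{prop cone} to $F-G/j$ with $s=1/j$. Together with \eqref{calm} it gives
\[
T_\cC^{\Lambda j^2}(F)\le T_*(F)+(N+\Lambda)/j .
\]
Taking $j=\lfloor\sqrt{M/\Lambda}\rfloor$ and using $T_*\le T_\cC\le T^M_\cC$ proves the rate.

$(iii)$ Let $\mathcal O\subset Y$ be non-empty and open. We must find a non-empty open subset on which $T_\cC\le T_*+\eta$. Since $\Delta$ is a non-zero continuous polynomial on $Y$, we may assume that $\Delta\ne0$ on $\mathcal O$. If $T_*\equiv\infty$ on $\mathcal O$, we are done.

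Otherwise take $F_0\in\mathcal O$ with $T_*(F_0)<\infty$, and $L>L_{F_0}$. Shrink $\mathcal O$ around $F_0$ so that $L_F<L$ and $T_*(F)>T_*(F_0)-\eta/2$ on it. Let $\cG$ and $\Lambda$ be given by Proposition \ref{prop cone}. Since $\cG$ meets $Y$, the set $\mathcal O\cap(F_0+s\cG)$ is non-empty and open in $Y$ for small $s$. On this set $T_\cC\le T_*(F_0)+\Lambda s\le T_*+\eta$, once $\Lambda s\le\eta/2$. Intersecting over $\eta=1,\frac12,\frac13,\dots$ gives the last assertion.

$(iv)$ We may assume $T_*(F)<\infty$. Apply Proposition \ref{prop cone} with $F_0=F$, and take $G\in\cG\cap\Lip$. By continuity, $F-sG\in\cU$ for small $s$. Hence $T_\cC(F)\le T_*(F-sG)+\Lambda s$, and the right-hand side tends to $T_*(F)$ as $s\to0$. \qed

\begin{rmk}\label{rmk dim one}
Theorem \ref{thm main} contains the main theorem of \cite{BDM}, without the smoothness assumption on the boundary. Let $\cC$ be convex, identify $H$ with $\R$ so that $h_0<h_1$, and put $\mathsf s(h)=\max PF(K\cap(h+W))$. The sections of a convex body are locally Lipschitz in $h$ on the interior of its projection, so $\mathsf s$ is Lipschitz on $[h_0,h_1]$.

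Every test function has the form $\varphi\circ P$ on $K$, with $\varphi'\mathsf s\le1$ on this segment. Conversely, every continuous $\varphi'\ge0$ that is supported in $[h_0,h_1]$ and satisfies $\varphi'\mathsf s\le1$ there gives a test function. If $\mathsf s\le0$ at some point of the segment, the Lipschitz property thus gives $T_*=\infty$. Otherwise
\[
T_*(F)=\int_{h_0}^{h_1}\frac{dh}{\mathsf s(h)}.
\]
In this case $F$ spans at $y^1$ and $T_*$ is continuous at $F$, so $(iv)$ applies.
\end{rmk}

In Theorem \ref{thm main} the endpoints are chosen before the drift. The next theorem allows them to be chosen afterwards.

\begin{thm}\label{thm endpoints}
Let $\cC$ be bounded and convex with non-empty interior, and let Condition \ref{con random} hold. Almost surely, $T_\cC=\overline T_\cC=T_*$ for all pairs $(y^0,y^1)\in\Co\times\Co$ outside a thin subset of $\R^{2n}$, which depends on $F$. In particular, the exceptional pairs have Hausdorff dimension at most $2n-1$.
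\end{thm}

\noindent\textbf{Proof}. We first show that almost surely $F$ spans at every point of $\Co$. Fix $p\in\Co$ and distinct points $a_1,\dots,a_{2d}\in\Co\cap(p+W)$. For small $z\in H$, let $Q_z(F)$ be the $d\times2d$ matrix with columns $PF(a_j+z)$. By density we can select $N=2d^2$ of the fields $G_k$, $k\ge1$, whose images under $Q_0$ form a basis of the space of matrices. The same then holds for $Q_z$, for $z$ in a small ball $U$ around $0$.

Condition on the other coefficients. The $N$ selected ones are a locally Lipschitz function of the pair $(z,Q_z(F))$. The matrices of rank less than $d$ form finitely many manifolds of dimension at most $N-d-1$. So the coefficient vectors for which $\operatorname{rank}Q_z(F)<d$ for some $z\in U$ form a set of Hausdorff dimension at most $N-1$, which has probability zero. Countably many of the balls $Pp+U$ cover $P\Co$, and the sections of $\Co$ are connected. This proves the claim.

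By Theorem \ref{thm main}$(ii)$, almost surely \eqref{formula} also holds on a fixed countable dense set $\mathcal D$ of pairs with distinct projections. Fix a drift with both properties, and regard $T_\cC$ and $T_*$ as functions of the endpoints. Both satisfy the triangle inequality.

Let $p^0,p^1\in\Co$. Lemma \ref{lem landing} at these points gives vectors $v_0,v_1$ and constants $\rho,c$, which we may take to be common. Let $E$ be the product of the open balls of radius $\rho/2$ around $p^0$ and $p^1$. Let $\cG$ be the product of the open balls of radius $\rho$ around $-2v_0$ and $2v_1$. Suppose that $(y^0,y^1)$ and $(\tilde y^0,\tilde y^1)$ lie in $E$, and
\[
(\tilde y^0-y^0,\ \tilde y^1-y^1)\in r\cG,\qquad0<r<\rho .
\]
Choose $(q^0,q^1)\in\mathcal D$ with $q^i$ within $\rho r/2$ of the midpoint of $y^i$ and $\tilde y^i$. By Lemma \ref{lem landing}, each of the transfers
\[
\tilde y^0\to q^0,\qquad q^0\to y^0,\qquad y^1\to q^1,\qquad q^1\to\tilde y^1
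\]
can be made in time at most $cr$. Therefore
\[
T_\cC(\tilde y^0,\tilde y^1)\le T_\cC(q^0,q^1)+2cr=T_*(q^0,q^1)+2cr\le T_*(y^0,y^1)+4cr .
\]
By Lemma \ref{lem cover}, the exceptional pairs in $E$ form a thin set. Countably many sets $E$ cover $\Co\times\Co$. \qed

\section{Examples}\label{sec examples}

The first example explains why $T_*$, and not $\overline T_\cC$, is used for non-convex sets.

\begin{example}
Consider the annulus $\cC=\{2\le|y|\le4\}\subset\R^2$ from \cite{BDM}, with $B=(0,1)^\top$, $y^0=(-1,3)$ and $y^1=(1,-3)$. Lemma \ref{lem geometry}$(b)$ applies, so \eqref{formula} holds outside a thin set of drifts.

Suppose that the first component of $F$ is positive, which is an open condition. Then $\overline T_\cC<\infty$. Let $\phi=N>0$ for $y_1\le-\frac32$ and $\phi=0$ for $y_1\ge\frac32$. In between, let $\phi$ be a function of $y_1$ on each of the two arcs. It decreases from $N$ to $0$ on $[-\frac32,-1]$ in the upper arc, and on $[1,\frac32]$ in the lower one. This is a test function with $\phi(y^1)-\phi(y^0)=N$. Hence $T_*=T_\cC=\infty$. \hfill$\Diamond$
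\end{example}

In the remaining examples $y=(z,w)\in\R^d\times\R$, and $B$ is the last basis vector. The set $\cC$ consists of the points within distance $1$ of $\{(z,0):|z|\le20\}$. It is convex with $C^1$ boundary, and over $|z|\le20$ its sections are $|w|\le1$. The first component $F_1$ of the drift is positive. We can therefore use the first coordinate $\theta$ of $z$ as the independent variable, and a prime denotes $d/d\theta$.

\begin{example}[the codimension is optimal]\label{ex codim}
Let $z=(\theta,x)$, $y^0=0$ and $y^1=(1,1,0)$. Let $F$ lie in a small ball around the field $(1,w,0)$ in the Lipschitz norm. Then $x'=\sigma(\theta,x,w)$, where $\sigma=F_2/F_1$ and $\sigma-w$ has small Lipschitz norm. Let $\Gamma_F$ solve $\Gamma'=\sigma(\theta,\Gamma,1)$, $\Gamma(0)=0$. Along a trajectory from $y^0$,
\[
(\Gamma_F-x)'\ge-|\Gamma_F-x|+\tfrac12(1-w),
\]
and $w<1$ near $\theta=0$. Hence $x(1)<\Gamma_F(1)$. On the other hand, the graph of $\Gamma_F$ is traced by a solution of \eqref{inclusion}. So $\overline T_\cC<\infty=T_\cC$ whenever $\Gamma_F(1)=1$.

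The map $F\mapsto\Gamma_F(1)$ is continuous, and equals $1+\lambda$ at the field $(1,w+\lambda,0)$. Thus the exceptional drifts disconnect the ball, and the hypersurfaces in Theorem \ref{thm main}$(i)$ cannot be avoided. For fixed $F$, the same argument applies to every starting point near $0$ and every interior target lying over the corresponding curve with $\theta$ near $1$. These pairs form a set of dimension $5=2n-1$, so the bound in Theorem \ref{thm endpoints} is attained on an open set of drifts. \hfill$\Diamond$
\end{example}

\begin{example}[the exponent $1/2$ is optimal]\label{ex rate}
Let $z=(\theta,x)$, $y^0=0$, $y^1=(1,0,0)$ and $\ell_0=2+|x|-|w|$. Let $F$ be close to $(1,w,0)/\ell_0$ in the Lipschitz norm. Then $t'=\ell$ and $x'=\sigma$, where $\ell=1/F_1$ and $\sigma=F_2/F_1$ are close to $\ell_0$ and $w$ in that norm. Define $p(\theta)$ and $q(\theta)$ by the two equations
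\[
\ell(\theta,0,\pm1)=q(\theta)+p(\theta)\,\sigma(\theta,0,\pm1).
\]
The Lipschitz norm of $p$ is small.

A test function $\varphi(\theta,x)$ satisfies $\varphi_\theta+\sigma\varphi_x\le\ell$. Take the convex combination of these inequalities at $(\theta,0,\pm1)$ in which $\sigma$ cancels. It reads $\varphi_\theta(\theta,0)\le q(\theta)$, so $T_*\le\int_0^1q\,d\theta<\infty$.

For almost every $\theta$, the function $\ell-q-p\sigma-p'x$ of $(x,w)$ vanishes at $(0,\pm1)$. It differs from $|x|+1-|w|$ by a function with Lipschitz constant at most $\frac12$, and is therefore at least $\frac12(|x|+1-|w|)$. Along a trajectory from $y^0$ to $y^1$ we have $\int_0^1(p\sigma+p'x)\,d\theta=\int_0^1(px)'\,d\theta=0$. Hence its duration satisfies
\begin{equation}\label{excess}
T\ge T_*+\frac12\int_0^1\big(|x|+1-|w|\big)\,d\theta .
\end{equation}

Let $|u|\le M$ with $M\ge1$, so that $|w'|=O(M)$. Cut $[0,1]$ into $\lceil\sqrt M\rceil$ equal intervals, of length $\tau$. If $|w|\ge\frac12$ throughout an interval, then $x$ is monotone there with $|x'|\ge\frac14$, and the integral of $|x|$ over it is at least $\tau^2/16$. Otherwise $|w|\le\frac34$ on a subinterval whose length is at least a constant multiple of $1/M$. Each interval thus contributes at least a constant multiple of $1/M$ to \eqref{excess}. Consequently $T^M_\cC\ge T_*+cM^{-1/2}$ with $c>0$.

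For a random drift that satisfies Condition \ref{con random} and takes values in this neighbourhood, $T^M_\cC-T_\cC$ is therefore almost surely of exact order $M^{-1/2}$. \hfill$\Diamond$
\end{example}

\begin{example}[dense exceptions in a one-parameter family]\label{ex dense}
Let $z=(\theta,x,\zeta)$, $y^0=0$ and $y^1=(4,0,-1,0)$. For $j=0,1,2$ let $\chi_j(\theta)$ be a smooth probability density supported in $(j,j+1)$. Let $\psi(\theta)=\frac\pi2\sin2\pi\theta$ on $[3,4]$ and $\psi=0$ elsewhere, so that $\int|\psi|=1$. Take a Lipschitz function $g:\R\to[-\frac12,\frac12]$ that is monotone on no interval and has $g(-1)<g(1)$. For $g(-1)<\lambda<g(1)$ put
\[
F_\lambda=\frac{\big(1,\ (\chi_0+\chi_2)w,\ \chi_1\cdot(g(x)-\lambda)+\psi w,\ 0\big)}{1+\chi_1|x-2|}.
\]
For $\theta\in[1,2]$ the coordinate $x$ has a constant value $a\in[-1,1]$. The total time is $6-a$, and the condition $\zeta(4)=-1$ reads $\int\psi w\,d\theta=\lambda-g(a)-1$. With a measurable $w$, the projected target can be reached exactly when $g(a)\le\lambda$. A continuous $w$ has $\int\psi w\,d\theta>-1$, so it requires $g(a)<\lambda$. With $a(\lambda)=\max\{a\in[-1,1]:g(a)\le\lambda\}$ we obtain
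\[
\overline T_\cC(F_\lambda)=6-a(\lambda),\qquad T_\cC(F_\lambda)\ge6-a(\lambda-).
\]
The function $a(\lambda)$ is increasing and $g(a(\lambda))=\lambda$. If it were continuous on an interval, $g$ would be increasing on the image of that interval. So its jumps are dense, and $\overline T_\cC(F_\lambda)<T_\cC(F_\lambda)$ for a dense set of $\lambda$. \hfill$\Diamond$
\end{example}

\section{Conclusions and further comments}\label{sec conclusions}

For a bounded convex constraint and interior endpoints with distinct projections, the reduction of \eqref{model} to \eqref{inclusion} is exact in every codimension outside a thin set of Lipschitz drifts. In particular, counterexamples such as the one in \cite{BDM} are destroyed almost surely by the perturbations of Condition \ref{con random}. Under Condition \ref{con C}, convexity can be dropped if the projected inclusion is replaced by the dual formula. Two questions are not settled here.

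\begin{itemize}
\item We do not know whether the exact equality $T_\cC=\overline T_\cC$ holds on a dense open subset of $\Lip$ or $C^r$. Theorem \ref{thm main}$(iii)$ gives a dense open set for each positive tolerance. Example \ref{ex dense} shows that exact equality on a dense open set can fail within a given family of parameters.
\item Condition \ref{con random} requires infinitely many random coefficients, because the directions in Proposition \ref{prop cone} depend on the drift. A prescribed finite-dimensional family, such as the linear drifts, could lie inside a thin set and needs a separate argument.
\end{itemize}

\section*{Appendix}

The first lemma verifies Condition \ref{con C}. The other three construct the paths used in Section \ref{sec reduction}.

\begin{alem}\label{lem geometry}
Let $y^0,y^1\in\Co$ and $h_0\ne h_1$. Condition \ref{con C} holds in each of the following cases.
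\begin{itemize}
\item[$(a)$] The set $\cC$ is convex.
\item[$(b)$] The set $\Co$ is a connected domain with closure $K$, $C^1$ boundary and outer unit normal $\nu$. The sets $N(h)=\{\nu(y):y\in\partial K,\ Py=h\}\cap H$ satisfy $N(h_0)=N(h_1)=\varnothing$, and $0\notin\co N(h)$ for all $h\in H$.
\end{itemize}
\end{alem}

\noindent\textbf{Proof}. $(a)$ Choose $r>0$ with $\cB(y^i,r)\subset\Co$ for $i=0,1$, and a smooth $\chi:H\to[0,1]$ with $\chi(h_i)=i$. Put $o(y)=(1-\chi(Py))y^0+\chi(Py)y^1$ and $\beta(y)=(o(y)-y)/r$. For $y\in K$ and $0<s\le r$,
\[
\cB(y+s\beta(y),s)=(1-s/r)\,y+(s/r)\,\cB(o(y),r)\subset\Co .
\]
The other requirements are immediate.

$(b)$ The map $N$ has a compact graph. By separation, every $h$ has a neighbourhood and a vector $e_h\in H$ such that $\langle e_h,\cdot\rangle<0$ on $N(h')$ for all $h'$ in that neighbourhood. A partition of unity gives a smooth $b:H\to H$ with $b(h_0)=b(h_1)=0$ and $\langle b(h),\cdot\rangle<0$ on $N(h)$ for all $h$. By compactness, for large $\lambda$,
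\[
\big\langle b(Py)-\lambda(I-P)\nu(y),\ \nu(y)\big\rangle<0\qquad\text{on }\partial K .
\]
Approximate $(I-P)\nu$ on $\partial K$ by a smooth $W$-valued map vanishing at $y^0$ and $y^1$, and multiply the resulting field by a large constant. We obtain a smooth $\beta$ such that $P\beta$ depends only on $Py$, $\beta(y^i)=0$, and $\langle\beta,\nu\rangle\le-2$ on $\partial K$. Near $\partial K$, a $C^1$ defining function of $\Co$ then has a uniformly negative derivative in all directions $\beta+e$ with $|e|\le1$. This gives \eqref{inward} near the boundary. Away from it, \eqref{inward} is clear for small $s$. \qed

\medskip
For a Lipschitz path $x$ in $K$ and a given field $F$, write $e_x(t)=\int_0^tP(\dot x-F(x))\,dt'$.

\begin{alem}\label{lem correction}
Let $F\in\Lip$, $\eta>0$, and $\kappa>0$ with $\kappa\ge2L_F$. Suppose that a Lipschitz path $x$ satisfies $|e_x(t)|\le\eta e^{\kappa t}$ and $\cB(x(t),2\eta e^{\kappa t})\subset\Co$ on $[0,T]$. Then there is a trajectory $y$ with $y(0)=x(0)$, $y(t)-x(t)\in H$ and $|y(t)-x(t)|\le2\eta e^{\kappa t}$ on $[0,T]$.
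\end{alem}

\noindent\textbf{Proof}. Equip $C([0,T],H)$ with the norm $\sup_te^{-\kappa t}|\zeta(t)|$. On the closed ball of radius $2\eta$, the map
\[
\zeta\mapsto\int_0^{\,\cdot}P\big(F(x+\zeta)-F(x)\big)\,dt-e_x
\]
is well defined and has Lipschitz constant at most $L_F/\kappa\le\frac12$. Its value at $0$ has norm at most $\eta$, so it maps the ball into itself. Its fixed point $\zeta$ is Lipschitz, and $y=x+\zeta$ satisfies $P\dot y=PF(y)$. \qed

\begin{alem}\label{lem landing}
Suppose that $F_0\in\Lip$ spans at $p\in\Co$. There are $v\in H$, $\rho\in(0,1]$ and $c>0$ with the following property. If $F\in\Lip$ and
\[
\|F-F_0\|\le\rho,\qquad0<r\le\rho,\qquad q,q'\in\cB(p,\rho),\qquad|P(q'-q)-rv|\le\rho r,
\]
then a trajectory of $F$ in $\Co$ joins $q$ to $q'$ in time at most $cr$, with $|u|\le c/r$.
\end{alem}

\noindent\textbf{Proof}. Choose a polygonal loop in $\Co\cap(p+W)$, based at $p$, that passes through points $a_1,\dots,a_d$ for which the vectors $PF_0(a_j)$ form a basis of $H$. Let $A\alpha=\sum_j\alpha_jPF_0(a_j)$ and $v=A\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. Add two segments to the loop, so that it starts at $p+(I-P)(q-p)$ and ends at $p+(I-P)(q'-p)$.

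For $\alpha\in[0,2]^d$, let $x_\alpha$ run along this polygonal line at constant speed for a total time $\rho r$, and in addition pause at each $a_j$ for time $\alpha_jr$. Its duration $t_\alpha$ is at most $(2d+1)r$. Solve
\[
\dot\zeta=PF(x_\alpha+\zeta),\qquad\zeta(0)=P(q-p).
\]
Then $|\zeta|=O(\rho)$; here and below the implied constants depend only on $F_0$ and $d$. For small $\rho$ the path $x_\alpha+\zeta$ therefore stays in $\Co$, and it is a trajectory starting at $q$. It ends at $q'$ exactly when $\zeta(t_\alpha)=P(q'-p)$. We have
\[
\frac{\zeta(t_\alpha)-P(q'-p)}r=\frac1r\int_0^{t_\alpha}PF(x_\alpha+\zeta)\,dt-\frac{P(q'-q)}r=A(\alpha-\mathbf 1)+R(\alpha),
\]
where $R$ is continuous and $|R|=O(\rho)$. For small $\rho$, the map $\alpha\mapsto\mathbf 1-A^{-1}R(\alpha)$ sends $[0,2]^d$ into itself. By Brouwer's theorem it has a fixed point, and the corresponding trajectory ends at $q'$. With $\rho$ fixed, its speed is at most a constant multiple of $1/r$. \qed

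\begin{alem}\label{lem chatter}
Let $\cC$ be convex, $F\in X$, and let $x:[0,T]\to\Co$ be Lipschitz. Divide $[0,T]$ into equal intervals $I_i$ of length $\tau\le1$, and suppose that $\diam Px(I_i)\le\omega$ for all $i$. Then there is a Lipschitz path $\bar x$ that agrees with $x$ at the endpoints of the intervals and satisfies
\[
\bar x(I_i)\subset\co x(I_i),\qquad|\dot{\bar x}|\le(d+2)\diam(\cC)\,\tau^{-2},\qquad|e_{\bar x}-e_x|\le\omega+2\|F\|(T+1)\tau .
\]
\end{alem}

\noindent\textbf{Proof}. By Carath\'eodory's theorem, the mean of $PF(x)$ over $I_i$ is a convex combination $\sum_{j=0}^d\alpha_jPF(x_j)$ with $x_j\in x(I_i)$. On $I_i$, let $\bar x$ go from the initial value of $x$ through $x_0,\dots,x_d$ to its final value along $d+2$ segments. It spends time $\tau^2/(d+2)$ on each segment and pauses at $x_j$ for time $\alpha_j(\tau-\tau^2)$. The first two properties follow.

The integrals of $PF(\bar x)$ and $PF(x)$ differ by at most $2\|F\|\tau^2$ over a whole interval, and by at most $2\|F\|\tau$ over a part of one. There are $T/\tau$ intervals, and $|P(\bar x-x)|\le\omega$. This gives the third property. \qed

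\end{document}
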